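# Bounded Key–Query Similarity in Narrow Heads: Space Complexity and the Reversal of Anisotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2026b) determined how many tokens a KV cache must retain when all key–query cosine similarities lie in an interval $[a,b]$ and the head dimension is $d=\omega(\log n)$. Their hardest instances are anisotropic, as trained transformers are. We ask whether anisotropy still makes a cache hard when the dimension is scarce, and find that its effect reverses. Let $R^2$ be the largest logit that the norms allow. For $R^2\gg d$, the optimal number of tokens is $\big((1+o(1))\,e(b-a)R^2/2d\big)^{d/2}$, capped at $n$, up to a factor polynomial in $R^2/d$. Only the width of the interval matters, and the hardest caches have their mean similarity at its midpoint. Pushing the mean to the lower endpoint, which is hardest in high dimension, makes a cache exponentially easier to compress. The proof bounds total sensitivity by the entropies of smoothed keys and queries, then applies the Blaschke–Santaló inequality. We also show that the upper bound of Chen et al. is tight up to a constant factor exactly when $d=\Omega(R^4)$.

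## 1 Introduction

Token eviction shrinks the KV cache of a transformer by keeping a weighted subset of its tokens. Suppose keys and queries in $\mathbb R^d$ have norms at most $r_k$ and $r_q$, and let $R^2=r_kr_q/\sqrt d$. After a rescaling that preserves cosines, both have norm at most $R$, and

$$
\operatorname{Attn}(K,V,q)=\sum_{i=1}^n p_i(q)v_i,\qquad p_i(q)=\frac{e^{\langle k_i,q\rangle}}{\sum_j e^{\langle k_j,q\rangle}} .
$$

We use the model of Chen et al. (2026b). A *cache* consists of $n$ keys, $n$ values of norm at most one, and a nonempty compact set $Q$ of queries with

$$
a\|k_i\|\|q\|\le\langle k_i,q\rangle\le b\|k_i\|\|q\|\qquad\text{for all } i\in[n],\ q\in Q .
$$

An eviction algorithm sees the cache and randomly selects tokens and positive weights. For each fixed $q\in Q$, weighted attention over the selected tokens must be within $\varepsilon$ of $\operatorname{Attn}(K,V,q)$ with probability at least $2/3$. Let $\mathbf{OPT}$ be the least number of tokens that suffices for every cache. Unless stated otherwise, $-1\le a\le0\le b\le1$ and $a<b$, so all logits lie in $[aR^2,bR^2]$.

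For $d=\omega(\log n)$, Chen et al. prove that, up to a factor $e^{o(R^2)}$ and constants,

$$
\mathbf{OPT}=\min\{n,e^{\kappa R^2}\},\qquad \kappa=\min\Big\{b-a,\frac{1+b}2\Big\}.
$$

Two features of this answer stand out.

1. It depends on the position of the interval as well as its width, with a phase boundary at $b-a=(1+b)/2$.
2. The hard instance is *anisotropic*: keys and queries are shifted in opposite directions. For a narrow interval, the shift puts almost all similarities at the endpoint $a$.

The instance is built from nearly orthogonal vectors, and a head of fixed dimension has only so many of those.

### 1.1 Our results

We study the following question.

> **(⋆)** When the head dimension limits what a cache can store, how many tokens must be retained, and are the anisotropic caches still the hardest?

We measure anisotropy by the statistic that appears in the upper bound proof of Chen et al. It weights each token by the attention that the token can receive.

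**Definition 1 (Mean similarity).** Let $\sigma_i=\max_{q\in Q}p_i(q)$ be the *sensitivity* of token $i$, and fix any maximizer $q_i$. Put $S=\sum_i\sigma_i$ and $\lambda_i=\sigma_i/S$. The *mean similarity* of the cache is

$$
\mu=R^{-2}\Big\langle\sum_i\lambda_ik_i,\ \sum_i\lambda_iq_i\Big\rangle\in[a,b].
$$

Fix $\varepsilon\in(0,1/2]$ and assume $d\ge5$. In the next two theorems, implicit constants depend only on $\varepsilon$.

**Theorem 2.** *For every $\eta\in(0,1]$ there is a number $\rho_\eta$, depending only on $\eta$, such that the following hold.*

1. *In the* low-dimensional regime *$R^2\ge\rho_\eta d$,*
$$
\Omega\Big(\min\Big\{n,\Big(\tfrac{b-a}{2}\cdot\tfrac{eR^2}{d}\Big)^{\frac{d-3}2}\Big\}\Big)\le\mathbf{OPT}\le O\Big(\min\Big\{n,\Big(\big(\tfrac{b-a}{2}+\eta\big)\tfrac{eR^2}{d}\Big)^{\frac d2}\Big\}\Big).
$$
2. *In the* high-dimensional regime *$t:=\kappa R^2\le d$,*
$$
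\Omega\big(\min\{n,e^{t-8t^2/d}\}\big)\le\mathbf{OPT}\le O\big(\min\{n,e^{t-t^2/(22d)}\}\big).
$$

Item 1 is the case $\mu=(a+b)/2$ of a complete trade-off between space and anisotropy.

**Theorem 3.** *Let $\gamma(\mu)=\min\{b-\mu,\ \mu-a\}$. If $R^2\ge\rho_\eta d$, every cache with mean similarity $\mu$ has*

$$
S\le\Big((\gamma(\mu)+\eta)\frac{eR^2}{d}\Big)^{d/2},
$$

*and $O(S)$ tokens suffice for it. Conversely, if $\gamma(\mu)R^2\ge2$ and $n$ is even, some cache with mean similarity $\mu$ requires $\Omega\big(\min\{n,(\gamma(\mu)eR^2/d)^{(d-3)/2}\}\big)$ tokens.*

To compare the two regimes, fix $a,b$, let $n$ be large enough, and suppose $R^2/d\to\infty$ with $\log(R^2/d)=o(d)$. Then

$$
\mathbf{OPT}^{2/d}=(1+o(1))\frac{e(b-a)R^2}{2d},
$$

and the phase boundary is gone. Every cache within a factor $e^{o(d)}$ of the worst case has $\mu=(a+b)/2+o(1)$. For a symmetric interval, this forces the mean key and mean query to have inner product $o(R^2)$.

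By contrast, the proof of Chen et al. gives $\log S\le\min\{b-\mu,1+\mu\}R^2$. So for narrow intervals the hardest high-dimensional caches have $\mu=a+o(1)$. In low dimension, such caches need fewer tokens than the worst case by a factor $e^{\omega(d)}$.

Item 2 removes the assumption $d=\omega(\log n)$ and finds the order of the $o(R^2)$ term. For fixed $a,b$ and large $n$, the bound $e^{\kappa R^2}$ is tight up to a constant if and only if $R^4=O(d)$, that is, $r_kr_q=O(d)$. The values quoted by Chen et al. for real heads, $d=128$ and $R^2$ around 20–35, fall under Item 2. Item 1 concerns much narrower or sharper heads.

### 1.2 Related work

**Related work on the space complexity of attention.** Without a restriction on similarities, nearly tight bounds governed by $e^{R^2}$ are due to Liberty et al. (2026), Chen et al. (2026a) and Cohen (2026). In fixed dimension, Sui et al. (2026) bound the approximation rank of an attention matrix by $C_d(1+R^2/\varepsilon^2)^{d/2}$ and show that the power $d/2$ is sharp. The order $R^d$ is therefore expected. Their constant $C_d$ is unspecified, and the effects studied here all lie inside such a constant.

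| Reference | Regime | Upper bound | Lower bound |
|---|---|---|---|
| Chen et al. (2026b) | $d=\omega(\log n)$ | $e^{t}$ | $e^{t-O(R^2\sqrt{\log n/d})}$ |
| **This work** | $t\le d$ | $e^{t-t^2/(22d)}$ | $e^{t-8t^2/d}$ |
| **This work** | $R^2\gg d$ | $\big((1+o(1))\frac{e(b-a)R^2}{2d}\big)^{d/2}$ | $\big(\frac{e(b-a)R^2}{2d}\big)^{(d-3)/2}$ |

*Table 1: Retained tokens, with $t=\kappa R^2$, omitting constants and the cap at $n$.*

**Related work on memory capacity.** Lucibello and Mézard (2024) compute the capacity of softmax memories with random spherical patterns, and our low-dimensional lower bound uses the same patterns. Bangachev et al. (2025) build contrastive embeddings by shifting spherical codes. Neither work bounds similarities from below, and that constraint is what produces the term $\mu-a$.

**Related work on transport and differentiation.** The entropy expression in Proposition 7 also appears in the low-temperature expansion of entropic optimal transport between fixed regular densities (Chizat et al., 2020; Conforti and Tamanini, 2021). We need a bound that holds uniformly over discrete caches and over dimensions. Zou et al. (2026) prove a related Gaussian extremal inequality for couplings of a distribution with itself. The coordinate $k+q$ goes back to Minty (1962). Finding a scale at which a Lipschitz map is nearly affine is the idea of quantitative differentiation (Dorronsoro, 1985; Hytönen and Naor, 2019).

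## 2 Low-dimensional regime

### 2.1 Upper Bound

Sampling tokens in proportion to their sensitivities meets the accuracy requirement with $\min\{n,\lceil96S/\varepsilon^2\rceil\}$ tokens (Chen et al., 2026b, Lemma 3). So it is enough to bound $S$.

The difficulty is to make use of the endpoint $a$, since the most negative logits barely affect attention. We will bound $\log S$ by the entropies of the keys and queries. Entropy is unchanged when every query is negated, and negation exchanges the roles of the two endpoints.

Throughout, $X$ is a random token with law $\lambda$, and $G$ is a standard Gaussian vector independent of everything else. We write $h$ for differential entropy and $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$ for a random vector $U$. Standard facts are collected in Appendix A.

The first step removes the softmax denominators.

**Lemma 4 (Pairwise bound).** *Let $c_{ij}=\frac12\langle k_i-k_j,q_i-q_j\rangle$. Then $\sum_{i,j}\lambda_i\lambda_je^{-c_{ij}}\le1/S$.*

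*Proof.* We have $p_j(q_i)p_i(q_j)=\sigma_i\sigma_je^{-2c_{ij}}$. Hence

$$
\sigma_i\sigma_je^{-c_{ij}}=\sqrt{\sigma_ip_j(q_i)\cdot\sigma_jp_i(q_j)}\le\tfrac12\big(\sigma_ip_j(q_i)+\sigma_jp_i(q_j)\big).
$$

The right side sums to $S$ over all $i,j$. Divide by $S^2$. ∎

Logits are invariant under $(k,q)\mapsto(Tk,T^{-1}q)$ for symmetric invertible $T$. The next lemma lets us choose a different $T$ in each part of the cache.

**Lemma 5 (Localization).** *Let $Y$ be jointly distributed with $X$, and let $T=T(Y)$ be symmetric positive definite. Then*

$$
\log S+\frac d2\log2\pi\le I(X;Y)+h\Big(\frac{Tk_X+T^{-1}q_X}2+\frac G{\sqrt2}\ \Big|\ Y\Big).
$$

We take $Y$ to be a noisy observation of $k_X+q_X$. This sum determines the query. Indeed, let $\phi(q)=\max_j(\langle k_j,q\rangle-\log\sigma_j)$. Since $p_j(q_i)\le\sigma_j$ with equality for $j=i$, the maximum at $q_i$ is attained by $j=i$. Thus $k_i\in\partial\phi(q_i)$, and the proximal map $f=(\mathrm{Id}+\partial\phi)^{-1}$ satisfies

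$$
f(k_i+q_i)=q_i. \tag{1}
$$

The map $f$ is 1-Lipschitz and is the gradient of a convex function (Moreau, 1965). Put $f_s(y)=\mathbb Ef(y+\sqrt sG)$ and $H_s=\nabla f_s$. Then $H_s$ is symmetric, and everywhere

$$
0\preceq H_s\preceq I,\qquad\|f_s-f\|\le\sqrt{sd}. \tag{2}
$$

A good choice of $T$ exists where $f$ is nearly affine. Such a scale can be found among a number of candidates that does not depend on $d$.

**Lemma 6 (A nearly affine scale).** *Let $Z$ be a finitely supported random vector, $0<\tau\le1/2$, $C\ge1$, and $L\ge32C/\tau^3$ an integer. Let $s_0>0$ and $s_\ell=s_0\tau^{-\ell}$. Suppose*

$$
h(Z+\sqrt{s_L}G)-h(Z+\sqrt{s_0}G)\le Cd .
$$

*Then for some $s\in\{s_1,\dots,s_L\}$, the vector $Y=Z+\sqrt sG$ satisfies*

$$
\big\|f(Z)-f_s(Y)-H_s(Y)(Z-Y)\big\|_2\le5\sqrt{\tau sd}.
$$

Applying Lemma 5 at this scale gives the main estimate. It uses only the norm bounds.

**Proposition 7 (Sensitivity versus entropy).** *For each $\delta\in(0,1/2]$ there is $\rho(\delta)=\exp(\delta^{-O(1)})$ with the following property. If $R^2\ge\rho(\delta)d$, there are random vectors $\tilde k,\tilde q$ with densities such that $\|\tilde k-k_X\|_2\le5\delta R$, $\|\tilde q-q_X\|_2\le5\delta R$, and*

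$$
\log S\le\frac{h(\tilde k)+h(\tilde q)}2-\frac d2\log2\pi+\delta d .
$$

Lemmas 5 and 6 and Proposition 7 are proved in Appendix B.

*Proof of the upper bounds in Theorem 3 and Item 1.* Take $\delta=\eta/60$ and $\rho_\eta=\rho(\delta)$. Consider any coupling of the laws of $\tilde k$ and $\tilde q$. By gluing, we can attach tokens $X,X'$ with $\|\tilde k-k_X\|_2\le5\delta R$ and $\|\tilde q-q_{X'}\|_2\le5\delta R$.

By Cauchy–Schwarz, $\mathbb E\langle\tilde k,\tilde q\rangle$ is within $(10\delta+25\delta^2)R^2\le23\delta R^2$ of $\mathbb E\langle k_X,q_{X'}\rangle\in[aR^2,bR^2]$. Likewise, $\langle\mathbb E\tilde k,\mathbb E\tilde q\rangle$ is within $23\delta R^2$ of $\mu R^2$. So every coupling satisfies

$$
-(\mu-a+46\delta)R^2\le\mathbb E\langle\tilde k-\mathbb E\tilde k,\tilde q\rangle\le(b-\mu+46\delta)R^2 .
$$

Apply the entropic Blaschke–Santaló inequality (Fact A.4) to $\tilde k-\mathbb E\tilde k$, once with $\tilde q$ and once with $-\tilde q$. Since $h(-\tilde q)=h(\tilde q)$,

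$$
h(\tilde k)+h(\tilde q)\le d\log\frac{2\pi e(\gamma(\mu)+46\delta)R^2}{d}.
$$

Proposition 7 now gives

$$
S^{2/d}\le e^{2\delta}(\gamma(\mu)+46\delta)\frac{eR^2}d\le(\gamma(\mu)+\eta)\frac{eR^2}d,
$$

where we used $\gamma(\mu)\le1$. Item 1 follows because $\gamma(\mu)\le(b-a)/2$. ∎

**Intervals that do not contain zero.** Item 1 holds for all $-1\le a<b\le1$ if the constant may depend on $\eta$. The lower bound below never uses $a\le0\le b$. For the upper bound, split the tokens into $O(\eta^{-2})$ classes in which $\|k_i\|$ and $\|q_i\|$ each vary by at most $\eta R$. Within a class, the logits $\langle k_i,q_j\rangle$ lie in an interval of length at most $(b-a+2\eta)R^2$, and this is all the proof above uses. Deleting the other classes only increases attention weights. Sum over the classes and rescale $\eta$.

### 2.2 Lower Bound

Call unit vectors $u_1,\dots,u_m$ a *$t$-code* if

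$$
\sum_{j\ne i}e^{-t(1-\langle u_i,u_j\rangle)}\le\frac18\qquad\text{for every }i.
$$

A subset of a $t$-code is a $t$-code. We use the shifted construction of Chen et al., with codes in place of nearly orthogonal vectors.

**Construction.** Let $\alpha>0$ and $|\mu|\le1-\alpha$. Choose $x,y\in\mathbb R^2$ with $\|x\|^2=\|y\|^2=1-\alpha$ and $\langle x,y\rangle=\mu$. Given an $\alpha R^2$-code in $\mathbb R^{d-2}$ of size $m\le n$, set

$$
k_i=R(\sqrt\alpha\,u_i,\ x),\qquad q_i=R(\sqrt\alpha\,u_i,\ y),\qquad Q=\{q_1,\dots,q_m\}. \tag{3}
$$

Repeat each key $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ times to obtain $n$ tokens. All norms equal $R$, and the cosine between $k_j$ and $q_i$ is $\mu+\alpha\langle u_i,u_j\rangle$.

There may be no room for $m$ nearly orthogonal values, so we use signs and a counting argument.

**Lemma 8 (Codes give hard caches).** *For some choice of values in $\{\pm e_1\}$, the cache (3) requires more than $m/250$ tokens.*

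**Lemma 9 (Random codes).** *Let $u,u'$ be independent, identically distributed unit vectors, and let $p=\mathbb Ee^{-t(1-\langle u,u'\rangle)}$. Their support contains a $t$-code of size at least $1/(128p)$. If their law is symmetric and $t\ge2$, the code can be chosen closed under negation.*

Both lemmas are proved in Appendix C.

*Proof of the lower bounds in Theorem 3 and Item 1.* Take $\alpha=\gamma(\mu)$ and $t=\alpha R^2$. Then $[\mu-\alpha,\mu+\alpha]\subseteq[a,b]$, so $|\mu|\le1-\alpha$ and all cosines are admissible.

Let $u,u'$ be uniform on the unit sphere of $\mathbb R^{d-2}$, and put $D=d-3\ge2$. The variable $z=1-\langle u,u'\rangle$ has density

$$
\frac{\Gamma(\frac{D+1}2)}{\sqrt\pi\,\Gamma(\frac D2)}\,(z(2-z))^{D/2-1}\qquad\text{on }[0,2].
$$

Using $2-z\le2$ and $\Gamma(x+\frac12)\le\sqrt{2\pi}(x/e)^x$, we get

$$
\mathbb Ee^{-tz}\le\frac{\Gamma(\frac{D+1}2)}{2\sqrt\pi}\Big(\frac2t\Big)^{D/2}\le\Big(\frac d{et}\Big)^{D/2}.
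$$

Lemmas 8 and 9 give a cache that requires $\Omega(\min\{n,(et/d)^{D/2}\})$ tokens. Taking $\mu=(a+b)/2$ proves Item 1.

For Theorem 3, choose the code closed under negation and give antipodal keys equal multiplicities. This is possible since $n$ is even. Query $q_i$ gives at least $4/5$ of its attention to the copies of $k_i$, so it is their unique maximizer in $Q$. By symmetry, the weighted means are $R(0,x)$ and $R(0,y)$. The mean similarity is therefore exactly $\mu$. ∎

## 3 High-dimensional regime

In this section $t=\kappa R^2\le d$, and we prove Item 2.

### 3.1 Upper Bound

We combine Lemma 4 with the rank argument of Welch (1974) and Alon (2009). Write $\mathbb E$ for the average over independent $i,j\sim\lambda$. We first find a symmetric matrix $M$ of rank at most $2d+2$ such that

$$
M_{ii}=t,\qquad M_{ij}\le t-c_{ij},\qquad\mathbb EM_{ij}^r\ge0\ \text{ for all integers }r\ge0 .
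$$

- If $\kappa=b-a$, take $M_{ij}=t-c_{ij}$. Expanding $c_{ij}$ into four logits gives the rank bound and shows that $M_{ij}\ge0$.
- If $\kappa=(1+b)/2$, the vector $(k_i+q_i)/2$ has squared norm at most $t$. Append a coordinate to obtain $w_i$ with $\|w_i\|^2=t$, and take $M_{ij}=\langle w_i,w_j\rangle$. The inequality $\|x+y\|^2\ge4\langle x,y\rangle$ gives $t-M_{ij}=\frac12\|w_i-w_j\|^2\ge c_{ij}$. Also $\mathbb EM_{ij}^r=\|\mathbb Ew_i^{\otimes r}\|^2\ge0$.

Let $r=\lfloor t^2/(22d)\rfloor\le d$. The symmetric matrix with entries $\sqrt{\lambda_i\lambda_j}M_{ij}^r$ has trace $t^r$ and rank at most $\binom{2d+1+r}{r}\le(4d)^r/r!$. Its squared Frobenius norm, $\mathbb EM_{ij}^{2r}$, is at least its squared trace divided by its rank. By Lemma 4,

$$
\frac{e^t}S\ge\mathbb Ee^{M_{ij}}\ge\frac{\mathbb EM_{ij}^{2r}}{(2r)!}\ge\frac{t^{2r}\,r!}{(4d)^r(2r)!}\ge\Big(\frac{t^2}{8dr}\Big)^r\ge e^r,
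$$

where the last power is read as $1$ if $r=0$. Hence $S\le e^{t-t^2/(22d)+1}$, and sensitivity sampling gives the upper bound. ∎

### 3.2 Lower Bound

**Goal.** Use (3) with $\alpha=\kappa$ and $\mu=b-\kappa$. The definition of $\kappa$ gives $\mu\ge a$ and $|\mu|\le1-\alpha$. All cosines are then admissible provided the code has nonnegative inner products, which we arrange by using sparse nonnegative vectors.

**Construction.** We may assume $1\le t\le d/8$, since otherwise the claimed bound is $\Omega(1)$. Take $s=\lceil t\rceil$ disjoint blocks of $N=\lfloor(d-2)/s\rfloor$ coordinates each. Since $s\le2t\le d/4$ and $d\ge8$, we have $N\ge(d-2-s)/s\ge d/(4t)$.

Let $u$ have entry $1/\sqrt s$ at one independent uniform position in each block, and zeros elsewhere. Then

$$
\mathbb Ee^{t\langle u,u'\rangle}=\Big(1+\frac{e^{t/s}-1}N\Big)^s\le e^{(e-1)t/N}\le e^{8t^2/d}.
$$

Lemma 9 gives a nonnegative $t$-code of size $\Omega(e^{t-8t^2/d})$, and Lemma 8 completes the proof. ∎

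## 4 Open Problems

- What is the exact exponent when $R^2/d$ is a constant? Our bounds are sharp only as this ratio tends to zero or to infinity. In particular, we do not know whether the hardest mean similarity moves continuously from $b-\kappa$ to $(a+b)/2$ or jumps.
- Our threshold $\rho_\eta$ is exponential in a power of $1/\eta$, because Lemma 6 searches through many scales. Does a polynomial threshold suffice?

## A Preliminaries

**Fact A.1 (Entropy).** A random vector in $\mathbb R^d$ satisfies $h(U)\le\frac d2\log(2\pi e\|U\|_2^2/d)$. Adding an independent vector does not decrease entropy. For a diffeomorphism $F$, we have $h(F(U))=h(U)+\mathbb E\log|\det\nabla F(U)|$.

**Fact A.2 (Gaussian Poincaré inequality).** If $W\sim N(y,sI)$ and $F:\mathbb R^d\to\mathbb R^d$ is Lipschitz, then $\mathbb E\|F(W)-\mathbb EF(W)\|^2\le s\,\mathbb E\|\nabla F(W)\|_F^2$.

**Fact A.3 (Talagrand, 1996).** The quadratic Wasserstein distance satisfies $\mathcal W_2^2(\nu,N(y,sI))\le2s\,\mathrm{KL}(\nu\,\|\,N(y,sI))$.

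**Fact A.4 (Entropic Blaschke–Santaló inequality; Fathi, 2018).** If $\nu$ has mean zero and $\nu'$ is arbitrary, then

$$
\mathcal W_2^2(\nu,\nu')\le2\,\mathrm{KL}(\nu\,\|\,N(0,I))+2\,\mathrm{KL}(\nu'\,\|\,N(0,I)).
$$

We use the following consequence. Suppose $U,U'$ have finite entropies and second moments, $\mathbb EU=0$, and $\mathbb E\langle U,U'\rangle\le\Delta$ under every coupling, where $\Delta>0$. Then

$$
h(U)+h(U')\le d\log(2\pi e\Delta/d).
$$

To see this, apply the inequality to $\theta U$ and $U'$. The second moments cancel, leaving $h(U)+h(U')\le d\log(2\pi/\theta)+\theta\Delta$. Take $\theta=d/\Delta$.

## B Proofs from Section 2.1

### B.1 Proof of Lemma 5

Let $F_i=\sum_j\lambda_je^{-c_{ij}}$. By Jensen's inequality and Lemma 4,

$$
\log S\le-\sum_i\lambda_i\log F_i. \tag{4}
$$

Fix $T$ and put $w_i=\frac12(Tk_i+T^{-1}q_i)$. Since $\|x+y\|^2\ge4\langle x,y\rangle$, we have $\frac12\|w_i-w_j\|^2\ge c_{ij}$.

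For a probability vector $\nu$, let $\varphi_\nu$ be the density of $w_i+G/\sqrt2$ with $i\sim\nu$. Gaussian convolution gives, for each $i$,

$$
\mathbb E\,\varphi_\lambda(w_i+G/\sqrt2)=(2\pi)^{-d/2}\sum_j\lambda_je^{-\|w_i-w_j\|^2/2}\le(2\pi)^{-d/2}F_i .
$$

Take logarithms, apply Jensen's inequality, and average over $i\sim\nu$. Then

$$
-\sum_i\nu_i\log F_i+\frac d2\log2\pi\le-\int\varphi_\nu\log\varphi_\lambda=h(\varphi_\nu)+\mathrm{KL}(\varphi_\nu\|\varphi_\lambda)\le h(\varphi_\nu)+\mathrm{KL}(\nu\|\lambda),
$$

where the last step is data processing.

Now let $\nu$ be the conditional law of $X$ given $Y$, take $T=T(Y)$, and average over $Y$. The numbers $F_i$ do not depend on $T$, so (4) applies to the left side. The two terms on the right become the conditional entropy and $I(X;Y)$. ∎

### B.2 Proof of Lemma 6

**Regularity of the Jacobian.** For a unit vector $v$, the function $g=\langle v,f\rangle$ is 1-Lipschitz. Since $f_s$ is a gradient, symmetry of third derivatives and Gaussian integration by parts give

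$$
\partial_vH_s(y)=\nabla^2\langle v,f_s\rangle(y)=s^{-1/2}\,\mathbb E\big[\nabla g(y+\sqrt sG)\,G^{\top}\big].
$$

The coordinates of $G$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\partial_vH_s\|_F\le s^{-1/2}$. Also $\|H_s\|_F\le\sqrt d$ by (2). Therefore

$$
y\mapsto\|H_s(y)\|_F^2\quad\text{is }2\sqrt{d/s}\text{-Lipschitz}. \tag{5}
$$

**Comparing consecutive scales.** Let $Y_0=Z+\sqrt{s_0}G$. Obtain $Y_\ell$ from $Y_{\ell-1}$ by adding an independent $N(0,(s_\ell-s_{\ell-1})I)$ vector. Put

$$
g_\ell=h(Y_\ell)-h(Y_{\ell-1})\ge0,\qquad E_\ell=\mathbb E\|H_{s_\ell}(Y_\ell)\|_F^2\in[0,d].
$$

By hypothesis, $\sum_\ell g_\ell\le Cd$. Moreover,

$$
\mathbb E\,\mathrm{KL}\Big(\mathrm{law}(Y_{\ell-1}\mid Y_\ell)\,\Big\|\,N\big(Y_\ell,(s_\ell-s_{\ell-1})I\big)\Big)=h(Y_\ell\mid Y_{\ell-1})-h(Y_{\ell-1}\mid Y_\ell)=g_\ell .
$$

Apply Fact A.3 conditionally on $Y_\ell$. On an extension of the probability space we obtain a vector $W_\ell$ whose conditional law given $Y_\ell$ is this Gaussian, and which satisfies

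$$
\|W_\ell-Y_{\ell-1}\|_2^2\le2s_\ell g_\ell. \tag{6}
$$

Gaussian smoothings compose. Hence, given $Y_\ell$, the means of $f_{s_{\ell-1}}(W_\ell)$ and $H_{s_{\ell-1}}(W_\ell)$ are $f_{s_\ell}(Y_\ell)$ and $H_{s_\ell}(Y_\ell)$. By (5) and (6),

$$
D_\ell:=\mathbb E\|H_{s_{\ell-1}}(W_\ell)-H_{s_\ell}(Y_\ell)\|_F^2=\mathbb E\|H_{s_{\ell-1}}(W_\ell)\|_F^2-E_\ell\le E_{\ell-1}-E_\ell+\sqrt{8dg_\ell/\tau}.
$$

**Choosing the scale.** Summing over $\ell$ and using Cauchy–Schwarz,

$$
\frac1L\sum_{\ell=1}^L(D_\ell+g_\ell)\le d\Big(\frac{1+C}L+\sqrt{\frac{8C}{\tau L}}\Big)\le\tau d .
$$

Fix $\ell$ with $D_\ell\le\tau d$ and $g_\ell\le\tau d$, and write $s=s_\ell$, $Y=Y_\ell$, $W=W_\ell$. Consider

$$
F(x)=f_{\tau s}(x)-f_s(Y)-H_s(Y)(x-Y).
$$

Its Jacobian lies between $-I$ and $I$, so $F$ is 1-Lipschitz. Given $Y$, the vector $F(W)$ has mean zero, so Fact A.2 gives $\|F(W)\|_2\le\sqrt{sD_\ell}\le\sqrt{\tau sd}$. By (6),

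$$
\|Z-W\|_2\le\|Z-Y_{\ell-1}\|_2+\|Y_{\ell-1}-W\|_2\le(1+\sqrt2)\sqrt{\tau sd}.
$$

Finally, $\|f-f_{\tau s}\|\le\sqrt{\tau sd}$ by (2). The three errors add up to at most $(3+\sqrt2)\sqrt{\tau sd}\le5\sqrt{\tau sd}$. ∎

### B.3 Proof of Proposition 7

Set

$$
C=\log\frac2\delta,\qquad\tau=\frac{\delta^4}{25},\qquad L=\Big\lceil\frac{32C}{\tau^3}\Big\rceil,\qquad s_0=\delta^{-2},\qquad\rho(\delta)=\delta^{-4}\tau^{-L}.
$$

The assumption $R^2\ge\rho(\delta)d$ says that $s_L\le\delta^2R^2/d$.

**Small total sensitivity.** Suppose $S\le(\delta^2R^2/d)^{d/2}$. Obtain $\tilde k,\tilde q$ by adding $\delta RG/\sqrt d$ to $k_X,q_X$. Both entropies are at least $\frac d2\log(2\pi e\delta^2R^2/d)$, and the claim follows. From now on assume $S>(\delta^2R^2/d)^{d/2}$.

**Finding a scale.** Let $Z=k_X+q_X$. Lemma 5 with constant $Y$ and $T=I$ gives

$$
h(Z+\sqrt{s_0}G)\ge h(Z+\sqrt2G)\ge\frac d2\log\frac{8\pi\delta^2R^2}d .
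$$

On the other hand, $\|Z+\sqrt{s_L}G\|_2^2\le5R^2$, so $h(Z+\sqrt{s_L}G)\le\frac d2\log(10\pi eR^2/d)$. The difference is at most $Cd$, and Lemma 6 applies.

By (1), we obtain $s\in[\delta^{-2},\delta^2R^2/d]$ and a vector $Y$, equal to $Z$ plus independent $N(0,sI)$ noise, such that with $H=H_s(Y)$,

$$
\begin{aligned}
q_X&=f_s(Y)+H(Z-Y)+r,\\
k_X&=Y-f_s(Y)+(I-H)(Z-Y)-r,
\end{aligned}
\qquad\|r\|_2\le\delta^2\sqrt{sd}. \tag{7}
$$

**Smoothing the keys and queries.** Define

$$
\tilde q=f_s(Y)+\delta Y,\qquad\tilde k=Y-f_s(Y)+\delta Y .
$$

Both $f_s$ and $\mathrm{Id}-f_s$ are 1-Lipschitz. By (1) and (2), each of $\|\tilde q-q_X\|_2$ and $\|\tilde k-k_X\|_2$ is at most $2\sqrt{sd}+\delta\|Y\|_2\le(2+\sqrt5)\delta R\le5\delta R$.

As functions of $Y$, the vectors $\tilde q$ and $\tilde k$ are gradients of smooth strongly convex functions, hence diffeomorphisms. Their Jacobians are $A=H+\delta I$ and $B=I-H+\delta I$. Therefore

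$$
h(\tilde k)+h(\tilde q)=2h(Y)+\mathbb E\log\det(AB). \tag{8}
$$

**Bounding the conditional entropy.** The matrices $A$ and $B$ commute, and $A$, $B$ and $AB$ are all at least $\delta I$. Take $T=A^{1/2}B^{-1/2}$ and $N=(AB)^{-1/2}$. With a fresh Gaussian $G$, let

$$
U=\tfrac12(Tk_X+T^{-1}q_X)+G/\sqrt2 .
$$

Since $NT=B^{-1}$ and $NT^{-1}=A^{-1}$, equation (7) gives, for some function $m$ of $Y$,

$$
NU-m(Y)=\tfrac12\big(B^{-1}(I-H)+A^{-1}H\big)(Z-Y)+\tfrac12(A^{-1}-B^{-1})\,r+\tfrac1{\sqrt2}NG .
$$

The three coefficient matrices have operator norms at most $1$, $1/(2\delta)$ and $1/\sqrt{2\delta}$. The last term has mean zero given the others. Using $s\ge\delta^{-2}$,

$$
\|NU-m(Y)\|_2^2\le\Big(1+\frac\delta2\Big)^2sd+\frac d{2\delta}\le(1+2\delta)sd .
$$

Conditioning does not increase entropy, so Fact A.1 yields

$$
h(U\mid Y)\le\tfrac12\mathbb E\log\det(AB)+\frac d2\log\big(2\pi e(1+2\delta)s\big).
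$$

Finally, $I(X;Y)=h(Y)-\frac d2\log(2\pi es)$. Substituting both expressions into Lemma 5,

$$
\log S+\frac d2\log2\pi\le h(Y)+\tfrac12\mathbb E\log\det(AB)+\delta d .
$$

By (8), this is the claim. ∎

## C Proofs from Section 2.2

### C.1 Proof of Lemma 8

For $\xi\in\{\pm1\}^m$, give every copy of $k_i$ the value $\xi_ie_1$. Multiplicities differ by a factor of at most two, so $q_i$ gives these copies attention mass at least $1/(1+2/8)=4/5$. The first coordinate of $\operatorname{Attn}(K,V,q_i)$ thus has sign $\xi_i$ and magnitude at least $3/5>\varepsilon$. An accurate estimate must have the same sign.

Suppose that $m/250$ tokens suffice for every $\xi$. By averaging, each $\xi$ has a fixed summary that gives the correct sign on at least $2m/3$ queries. The signs given by this summary are those of

$$
\Big(\sum_{j\in J}\beta_je^{\langle k_j,q_i\rangle}\Big)_{i\in[m]}
$$

for some nonempty $J\subseteq[m]$ with $|J|\le m/250$ and some $\beta\in\mathbb R^J$. A small perturbation of $\beta$ removes any zero entries and preserves the correct signs.

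Let $H_2$ be the binary entropy in bits, and put $N=\sum_{i\le m/250}\binom mi\le2^{H_2(1/250)m}$. There are at most $N$ choices of $J$. For each, $m$ hyperplanes divide $\mathbb R^J$ into at most $N$ regions. So at most $N^2$ sign vectors occur, and every $\xi$ is within Hamming distance $m/3$ of one of them. It follows that

$$
1\le2H_2(1/250)+H_2(1/3)<0.076+0.919,
$$

a contradiction. ∎

### C.2 Proof of Lemma 9

Draw $N=\lceil1/(64p)\rceil$ independent vectors. In the symmetric case, also include their negatives. For a given draw, the contribution to its code sum from the other draws, and from their negatives if included, has expectation at most $2(N-1)p\le1/32$.

By Markov's inequality, this contribution is at most $1/16$ with probability at least $1/2$. So in some outcome this holds for at least $N/2$ draws. Keep those draws. In the symmetric case keep their negatives too, which have the same sums. A vector's own negative adds only $e^{-2t}\le1/16$ to its sum. ∎
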